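# Two Labels per Source Can Replace the VC Dimension: Fundamental Limits of Transfer from Many Tasks with a Shared Feature Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels for a new task are scarce, while labels for other tasks often come in very many small pieces. A source with a handful of labels cannot train a classifier, so its distance from the target cannot be measured. We determine what such sources are worth in binary classification, for every hypothesis class of VC dimension $d\ge2$. There are $n_T$ target samples and $N$ sources with $m$ samples each. The learner does not know which sources are close to the target.

Suppose first that all tasks share a feature distribution, that each source follows a hypothesis in the class up to uniform label noise of rate at most $1/4$, and that $m\ge2$ and $N\ge d\,n_T^{2m}$. The target labels are arbitrary. If a fraction $\alpha$ of the sources lies within transfer distance $\Delta$ of the target, then excess risk $\Delta+O(\sqrt{\kappa/n_T})$ is attainable, where
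$$\kappa=\min_{1\le r\le\lfloor m/2\rfloor} r\,\alpha^{-1/r}.$$
This quantity does not depend on $d$. For every profile of distances, choosing the best $\alpha$ or ignoring the sources is minimax optimal, up to universal constants and an additive $n_T^{-1/2}$.

We then remove the condition on $N$. Under bounded label noise and bounded covariate shift, with at most a quarter of the sources guaranteed to be close, we find the minimax risk for all sample sizes up to logarithmic factors. As $N$ grows, the dimension that the target pays for falls in steps, from $d$ to $\alpha^{-1}$, $\alpha^{-1/2}$ and so on, down to $\alpha^{-1/\lfloor m/2\rfloor}$.

## 1 Introduction

Large classifiers need more labels than a new application can usually supply. Transfer learning makes up the shortfall with labels from other tasks. These often form a long tail: very many users, clinics or annotators have each labeled a few items from a common pool, each by their own rule. Some of these rules resemble the target and most do not.

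The paper *Fundamental Limits of Transfer Learning in Binary Classifications* [FL] asks how the best possible target accuracy depends on the sample sizes and on the similarity between tasks. It measures similarity by the *transfer distance*, the target excess risk of the best source hypothesis, and proves a lower bound for any number of sources. To evaluate this distance, one trains a classifier on each source and tests it on the target.

That procedure is unavailable for tiny sources. Pooling them also fails when the close sources are a minority. Can sources that are too small to be assessed still reduce the number of target labels? What is each further label per source worth? How many sources are needed?

We answer these questions with matching upper and lower bounds. A source with $m$ labels reveals almost nothing about its own classifier, but many such sources reveal the first $m$ moments of the *population* of classifiers. These moments need not determine any source. They nevertheless confine the average of every large group of sources to a set of low complexity, which a small target sample can search.

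Our contributions are as follows.

- **The value of $m$ labels per source.** Assume a shared feature distribution, sources labeled by the class up to uniform noise, $m\ge2$ and $N\ge d\,n_T^{2m}$. Theorem 1 gives the minimax risk for every profile of transfer distances, up to universal constants and an additive $n_T^{-1/2}$. Two labels per source already give a bound free of the VC dimension.
- **The number of sources.** Assume bounded noise, bounded covariate shift, and that at most a quarter of the sources are guaranteed to be close. Theorem 2 gives the minimax risk for all $N$, $m$ and $n_T$, up to logarithmic factors. Each even moment has its own threshold in $N$.
- **The role of the assumptions.** Proposition 1 shows that the target-only rate returns if source noise is unrestricted. It also returns if the distant sources have unrestricted features and $\alpha$ is exponentially small in $m$.

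The results are statistical. We make no claim of computational efficiency.

## 2 Prior Works

Bounds for transfer from sources with known distances go back to Crammer et al. (2008) and Ben-David et al. (2010). Hanneke & Kpotufe (2019; 2024) obtain adaptive rates for a single source. Mansour et al. (2021) treat targets close to a mixture of sources, with a target-side cost that grows with $N$. The lower bound of [FL] has no matching upper bound, and it tends to zero as $N$ grows whatever the distances are. We keep its notion of distance and identify the error that remains.

When the relevant sources are unknown, Hanneke & Kpotufe (2022) and Hanneke & Xu (2026) show that oracle rates can be unattainable. Their tasks share an optimal classifier, and we do not address the optimal adaptive rate in that model. Chakraborty & Maity (2026) characterize the cost of adaptation in parameter estimation for a fixed number of sources, with a polynomial gap when the number grows. Here the sources have different optimal classifiers, and our bounds match for growing $N$.

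Several works study very few samples per task. Yang et al. (2013) estimate a prior over a VC class from $d$ samples per task and show that fewer may not suffice. Aliakbarpour et al. (2024) learn a shared $k$-dimensional linear representation from $k+2$ samples per task. We assume no shared representation and do not estimate the prior.

The closest idea is due to Kong et al. (2020a; 2020b). For mixtures of linear regressions, they use tiny tasks to recover the span of the components, and higher moments of larger tasks to cluster them. Meister & Valiant (2018) obtain a dimension-free number of verified labels in a crowdsourcing model whose unreliable raters answer at random. In comparison, our results cover every VC class and arbitrary source classifiers, and they give the optimal dependence on $m$.

We also borrow several techniques. Producing a list and selecting from it with trusted data follows Charikar et al. (2017); see Das et al. (2023) for regression from batches. Higher moments give fractional powers of $1/\alpha$ in clustering (Kothari et al., 2018). Our aggregation step uses the geometry of $p$-norm algorithms (Gentile, 2003). Our lower bounds use limited-independence distributions with a large atom, studied by Peled et al. (2011), and a duality argument in the spirit of O'Donnell & Zhao (2018).

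## 3 Problem Formulation

Let $\mathcal H$ be a class of functions $\chi\to\{-1,1\}$ with VC dimension $2\le d<\infty$. We assume the usual measurability conditions and that risk minimizers exist.

The learner receives $n_T\ge1$ samples from a target distribution $\mathbb Q$ and $m$ samples from each of the sources $\mathbb P_1,\dots,\mathbb P_N$. All samples are independent, and the learner knows which task each came from. We write $\mu$ for the unknown feature distribution of $\mathbb Q$, and set $R=\lfloor m/2\rfloor$.

**Definition 1** *(Excess risk and transfer distance [FL]) Let $h^*$ and $h_j$ minimize the classification error over $\mathcal H$ under $\mathbb Q$ and $\mathbb P_j$, respectively. Then*
$$\mathcal E_T(h)=\mathbb Q[h(x)\ne y]-\mathbb Q[h^*(x)\ne y],\qquad \rho(\mathbb P_j,\mathbb Q)=\mathcal E_T(h_j).$$

**Definition 2** *(Distance profile) Let $0\le\Delta_1\le\dots\le\Delta_N\le1$. The tasks have this profile if, for every $J$, at least $J$ sources satisfy $\rho(\mathbb P_j,\mathbb Q)\le\Delta_J$.*

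The profile says how many sources are close, but not which ones. We study two settings.

**Definition 3** *(Setting I) Every source has feature distribution $\mu$. Source $j$ is labeled by $h_j$, with each label flipped independently at an unknown rate in $[0,1/4]$ that may depend on $j$. The target labels are arbitrary.*

**Definition 4** *(Setting II) Fix $\gamma\in(0,1]$. The feature distribution of every source has a density in $[\gamma,1/\gamma]$ with respect to $\mu$. All tasks have margin $\gamma$, meaning that almost everywhere*
$$h^*(x)\,\mathbb E_{\mathbb Q}[y\mid x]\ge\gamma,\qquad h_j(x)\,\mathbb E_{\mathbb P_j}[y\mid x]\ge\gamma .$$

Let $\mathcal R_{\rm I}$ and $\mathcal R_{\rm II}$ denote $\inf_{\hat h}\sup\mathbb E\,\mathcal E_T(\hat h)$, where the supremum is over tasks in the respective setting with the given profile. The learner may be randomized, and it knows the profile and $\gamma$. Our learners output members of $\mathcal H$. Our lower bounds allow arbitrary outputs.

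## 4 Main Results

The following quantity takes over the role of the VC dimension.

**Definition 5** *(Transfer dimension) For $m\ge2$ and $0<\alpha\le1$, let*
$$\kappa(m,\alpha)=\min_{r\in\{1,\dots,\lfloor m/2\rfloor\}} r\,\alpha^{-1/r}.$$

**Theorem 1** *Consider Setting I with $m\ge2$ and any distance profile. Let*
$$\epsilon_{\rm I}=\min\left\{1,\ \sqrt{\frac d{n_T}},\ \min_{1\le J\le N}\left[\Delta_J+\sqrt{\frac{\kappa(m,J/N)}{n_T}}\right]\right\}.$$
*There are universal constants $c,C>0$ such that:*

*(a) If $N\ge d\,n_T^{2m}$, then $\mathcal R_{\rm I}\le\Delta_J+C\sqrt{\kappa(m,J/N)/n_T}$ for every $J$, and $\mathcal R_{\rm I}\le C\epsilon_{\rm I}$.*

*(b) For every $N$, if $\epsilon_{\rm I}\ge80/\sqrt{n_T}$, then $\mathcal R_{\rm I}\ge c\,\epsilon_{\rm I}$.*

*In particular, $\mathcal R_{\rm I}+n_T^{-1/2}\asymp\epsilon_{\rm I}$ whenever $N\ge d\,n_T^{2m}$.*

**Remark 1** *(The value of each label)* With two or three labels per source, $\kappa=1/\alpha$. With four or five, $\kappa\asymp\alpha^{-1/2}$. For $\alpha\le1/2$, the improvement stops near $m=2\log(1/\alpha)$, where $\kappa\asymp\log(1/\alpha)$. Since (b) holds for every $m$, even fully trained source classifiers cannot improve on this order.

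**Remark 2** *(Checking the feature assumption)* Let
$$\omega=\max_j\sup_{h,h'\in\mathcal H}\big|\mathbb P_j[h\ne h']-\mathbb Q[h\ne h']\big|.$$
The proof of (a) needs only $\omega\le n_T^{-m}$ in place of equal feature distributions. Up to normalization, $\omega$ is the divergence of Ben-David et al. (2010), and it can be estimated from unlabeled data.

**Remark 3** *(Unknown profile)* The learner in (a) uses the profile only to choose $J$. One can run it for every power of two, and select among the outputs and the target-only classifier on held-out target samples. This costs a constant factor and an additive $O(\sqrt{\log\log(4N)/n_T})$.

The condition on $N$ in Theorem 1 is sufficient, and we do not claim that it is optimal. The next theorem gives the full dependence on $N$ in Setting II. For $0<\alpha\le1/4$, put $d_0=d$ and $d_r=\min\{d,\alpha^{-1/r}\}$ for $r\ge1$. Put $\tau_R=1$ and
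$$\tau_r=\min\left\{1,\Big(\frac{d_r}{\alpha^2N}\Big)^{\frac1{2r+2}}\right\}\quad(0\le r<R),\qquad \Lambda(\alpha)=\max_{0\le r\le R}\ \min\left\{\frac{d_r}{n_T},\frac{\tau_r}m\right\}.$$

**Theorem 2** *Consider Setting II with $N\ge4$, $m\ge1$, and any profile such that $\Delta_J=1$ for $J>N/4$. Let*
$$\epsilon_{\rm II}=\min\left\{1,\ \frac d{n_T},\ \min_{1\le J\le N/4}\left[\Delta_J+\frac d{Jm}+\frac1{n_T}+\Lambda(J/N)\right]\right\}.$$
*Then*
$$c\,\epsilon_{\rm II}\ \le\ \mathcal R_{\rm II}\ \le\ C_\gamma\log^6(dNmn_T)\,\epsilon_{\rm II},$$
*where $c>0$ is universal and $C_\gamma$ depends only on $\gamma$. The lower bound already holds for noise-free tasks with a shared feature distribution.*

**Remark 4** *(Reading the rate)* The terms $\Delta_J+d/(Jm)$ are the usual bound for pooling the $J$ closest sources. The other two terms are the price of not knowing them. The term of $\Lambda$ with index $r$ describes $d_r$ degrees of freedom that are invisible to moments of order at most $2r+1$. They must be learned either from target samples or from higher moments of the sources.

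**Remark 5** *(One label per source)* For $m=1$ we get $\epsilon_{\rm II}=\min\{1,d/n_T\}$. No number of one-label sources improves the target-only rate in Theorem 2.

Neither the noise assumption nor the feature assumption can simply be dropped.

**Proposition 1** *There is a universal $c>0$ such that the following hold for all $N$, $m$ and $n_T$.*

*(a) If label noise is unrestricted, the minimax risk is at least $c\min\{1,\sqrt{d/n_T}\}$, even if all sources have feature distribution $\mu$ and transfer distance zero.*

*(b) Let $1\le J\le(4e)^{-m}N/32$. Suppose that all tasks are labeled without noise by members of $\mathcal H$, at least $J$ sources equal the target, and the others have arbitrary feature distributions. Then the minimax risk is at least $c\min\{1,d/n_T\}$.*

Part (a), together with target-only empirical risk minimization, shows that the minimax rate in the unrestricted model of [FL] is the target-only rate.

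## 5 Worked Examples

In place of experiments, we evaluate the theorems on two profiles.

### 5.1 Sources scattered around the target

Let $\Delta_J=(J/N)^{1/D}$ with $D\ge1$. This is the profile of sources spread evenly over a $D$-dimensional family of tasks that contains the target. Since $\alpha^{-1/R}\le\kappa(m,\alpha)\le R\alpha^{-1/R}$, balancing the two terms in Theorem 1 gives
$$\epsilon_{\rm I}\asymp\min\Big\{\sqrt{d/n_T},\ n_T^{-R/(2R+D)}\Big\},$$
with constants depending on $m$. The second term is the classical nonparametric rate in $D$ dimensions. Here $R=\lfloor m/2\rfloor$ plays the role of smoothness.

### 5.2 Trading sources for target labels

In Setting II, suppose that $\alpha N$ sources have distance zero, nothing is known about the rest, and $d\ge1/\alpha\ge4$. Fix $m$ and a desired error $\epsilon\ll1/m$. We ignore logarithms and constants depending on $m$ and $\gamma$.

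| Target labels | Labels needed per source | Sources needed |
|---|---|---|
| $d/\epsilon$ | none | none |
| $\alpha^{-1}/\epsilon$ | 2 | $d\alpha^{-2}\epsilon^{-2}$ |
| $\alpha^{-1/2}/\epsilon$ | 4 | $d\alpha^{-2}\epsilon^{-2}+\alpha^{-3}\epsilon^{-4}$ |
| $\alpha^{-1/3}/\epsilon$ | 6 | $d\alpha^{-2}\epsilon^{-2}+\alpha^{-3}\epsilon^{-4}+\alpha^{-5/2}\epsilon^{-6}$ |

By Theorem 2, each row is sufficient. Using substantially fewer target labels than one row requires the source resources of the next.

## 6 Proof Outline

Let $f_j$ be the regression function of source $j$, and write $\langle u,v\rangle=\int uv\,d\mu$. For any group $G$ of $\alpha N$ sources and any even $q$, Hölder's inequality gives
$$\Big|\frac1{|G|}\sum_{j\in G}\langle v,f_j\rangle\Big|\le\alpha^{-1/q}\Big(\frac1N\sum_{j=1}^N\langle v,f_j\rangle^q\Big)^{1/q}.$$
The moment on the right does not involve $G$, and it has an unbiased estimator that uses $q$ samples per source.

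For Theorem 1 we fit *surrogate* sources with the correct moments. They need not resemble the true sources. Still, the average of the close sources is nearly a signed combination of surrogates with small weights, and few target samples suffice to fit such weights.

For Theorem 2 we thin out $\mathcal H$ using the second moment, then the fourth, and so on. Each round leaves fewer hypotheses on which the next, noisier moment must be estimated.

For the lower bounds, we multiply the target classifier by a random sign pattern to obtain each source. The pattern is all ones with probability of order $\alpha$, yet any $2r+1$ of its coordinates are uniform.

## References

[FL] *Fundamental Limits of Transfer Learning in Binary Classifications.* Manuscript.

M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. COLT, 2024.

S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. Wortman Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.

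A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

A. Chakraborty, S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.

M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.

K. Crammer, M. Kearns, J. Wortman. Learning from multiple sources. *JMLR*, 2008.

A. Das, A. Jain, W. Kong, R. Sen. Efficient list-decodable regression using batches. ICML, 2023.

R. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.

C. Gentile. The robustness of the p-norm algorithms. *Machine Learning*, 2003.

S. Hanneke, S. Kpotufe. On the value of target data in transfer learning. NeurIPS, 2019.

S. Hanneke, S. Kpotufe. A no-free-lunch theorem for multitask learning. *Ann. Statist.*, 2022.

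S. Hanneke, S. Kpotufe. Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189, 2024.

S. Hanneke, M. Xu. When more data doesn't help: limits of adaptation in multitask learning. arXiv:2601.20774, 2026.

S. Janson, T. Konstantopoulos, L. Yuan. On a representation theorem for finitely exchangeable random vectors. *J. Math. Anal. Appl.*, 2016.

W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. ICML, 2020a.

W. Kong, R. Somani, S. Kakade, S. Oh. Robust meta-learning for mixed linear regression with small batches. NeurIPS, 2020b.

P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC, 2018.

Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, K. Wu. A theory of multiple-source adaptation with limited target labeled data. AISTATS, 2021.

P. Massart, É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 2006.

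M. Meister, G. Valiant. A data prism: semi-verified learning in the small-α regime. COLT, 2018.

R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

R. O'Donnell, Y. Zhao. On closeness to k-wise uniformity. RANDOM, 2018.

R. Peled, A. Yadin, A. Yehudayoff. The maximal probability that k-wise independent bits are all 1. *Random Structures & Algorithms*, 2011.

L. Yang, S. Hanneke, J. Carbonell. A theory of transfer learning with applications to active learning. *Machine Learning*, 2013.

## 7 Appendix

Write $n=n_T$ and $\|u\|^2=\langle u,u\rangle$. For a vector $a$ indexed by a finite set $I$, let $|a|_q=(|I|^{-1}\sum_j|a_j|^q)^{1/q}$. Logarithms are natural. Besides the inequalities of Hoeffding, Bernstein and Chernoff, we use four standard facts.

**(F1)** Let $Z_1,\dots,Z_N$ be independent, and consider a class of $\pm1$-valued functions of VC dimension at most $V$, where $V\ge1$. Then $\mathbb E\sup_f|N^{-1}\sum_j(f(Z_j)-\mathbb Ef(Z_j))|\le C\sqrt{V/N}$. The proof by symmetrization and chaining (Boucheron et al., 2005) does not need identical distributions.

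**(F2)** Fix $h^*\in\mathcal H$. With probability at least $1-e^{-x}$, every $h\in\mathcal H$ that agrees with $h^*$ on $u$ independent draws from $\mu$ has $\mu[h\ne h^*]\le C(d\log(eu)+x)/u$ (Blumer et al., 1989).

**(F3)** If the target has margin $\gamma$, empirical risk minimization over $\mathcal H$ has expected excess risk at most $C_\gamma d\log(en)/n$. Over a fixed finite set $\mathcal L\subseteq\mathcal H$, the bound is $C_\gamma(\min_{h\in\mathcal L}\mathcal E_T(h)+\log(e|\mathcal L|)/n)$ (Massart & Nédélec, 2006).

**(F4)** A polynomial $F$ of degree at most $q$ on the uniform Boolean cube satisfies $\|F\|_{L_2}\le e^q\|F\|_{L_1}$ (O'Donnell, 2014, Theorem 9.22).

### 7.1 Proof of Theorem 1

#### Upper bound

Fix $J$ and $1\le r\le R$. Put
$$\alpha=J/N,\qquad q=2r,\qquad p=q/(q-1),\qquad W=2\alpha^{-1/q}.$$
We allow $\omega\le n^{-m}$ as in Remark 2, so that $\upsilon:=\sqrt{d/N}+\omega\le2n^{-m}$.

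The regression function of source $j$ is $f_j=a_jh_j$ with $a_j\in[1/2,1]$. Let $\mathcal F=\{ah:a\in[1/2,1],\,h\in\mathcal H\}$. Denote the samples of source $j$ by $(x_{ji},y_{ji})$. Let $\langle\cdot,\cdot\rangle_0$ and $\|\cdot\|_0$ refer to the empirical distribution of $x_{11},\dots,x_{N1}$.

For $\phi\in\mathcal H^q$ and $f'\in\mathcal F^N$, define
$$\hat M(\phi)=\frac1N\sum_j\prod_{i=1}^qy_{ji}\phi_i(x_{ji}),\qquad M_{f'}(\phi)=\frac1N\sum_j\prod_{i=1}^q\langle\phi_i,f'_j\rangle .$$
Define $M^0_{f'}$ in the same way with $\langle\cdot,\cdot\rangle_0$. Let $L(u)=\mathbb E_{\mathbb Q}[yu(x)]$, and let $\hat L$ be its empirical version on the target sample.

**The learner.**

1. Choose $\hat f\in\mathcal F^N$ minimizing $\sup_\phi|\hat M(\phi)-M^0_{\hat f}(\phi)|$.
2. Let $\mathcal K=\{N^{-1}\sum_jw_j\hat f_j:|w|_p\le W\}$. Choose $(\hat u,\hat g)$ maximizing $\hat L(u)-\|u-g'\|_0$ over $(u,g')\in\mathcal K\times\operatorname{conv}\mathcal H$.
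3. Draw $\hat h\in\mathcal H$ according to the weights of the convex combination $\hat g$.

Both optima exist because $\mathcal H$ has finitely many restrictions to the observed points.

**Step 1: The surrogate moments are accurate.** Let
$$\delta_1=\sup_\phi|\hat M(\phi)-M_f(\phi)|,\qquad \delta_2=\sup_{h,h'\in\mathcal H}|\langle h,h'\rangle_0-\langle h,h'\rangle|.$$
By Sauer's lemma, the products appearing in $\hat M$ form a class of VC dimension $O(qd\log(2q))$, and the products $hh'$ form one of dimension $O(d)$. The biases of the two estimates are at most $2q\omega$ and $2\omega$. So (F1) gives $\mathbb E\delta_1\le Cq\upsilon$ and $\mathbb E\delta_2\le C\upsilon$.

For every $f'\in\mathcal F^N$ we have $|M^0_{f'}-M_{f'}|\le q\delta_2$. Since $f$ is a candidate in the learner's first step,
$$\sup_\phi|M_{\hat f}(\phi)-M_f(\phi)|\le\delta:=2\delta_1+2q\delta_2 .\tag{7.1}$$

**Step 2: The close sources are nearly represented in $\mathcal K$.** Let $G$ index the $J$ closest sources, and put $g=J^{-1}\sum_{j\in G}h_j$. Then $g=N^{-1}\sum_jw_jf_j$ with $w_j=\mathbf 1\{j\in G\}/(\alpha a_j)$, and $|w|_p\le W$.

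Let $u_0$ minimize $\|g-u\|$ over the compact convex set $\mathcal K$, and put $v=g-u_0$. First-order optimality and Hölder's inequality give
$$\langle v,u_0\rangle=\max_{u\in\mathcal K}\langle v,u\rangle=W\big|(\langle v,\hat f_j\rangle)_j\big|_q,\qquad \langle v,g\rangle\le W\big|(\langle v,f_j\rangle)_j\big|_q .$$
The function $v$ is a linear combination of members of $\mathcal H$ whose coefficients have absolute sum at most $1+W\le2W$. Since $q$ is even, multilinearity and (7.1) show that the $q$-th powers of the two norms above differ by at most $(2W)^q\delta$. The norms themselves therefore differ by at most $2W\delta^{1/q}$, and
$$\|g-u_0\|^2=\langle v,g\rangle-\langle v,u_0\rangle\le2W^2\delta^{1/q}.\tag{7.2}$$

**Step 3: The target sample suffices on $\mathcal K$.** Let
$$Z=\sup_{u\in\mathcal K}|\hat L(u)-L(u)|=W\big|(\hat L(\hat f_j)-L(\hat f_j))_j\big|_q .$$
Given the source data, Hoeffding's inequality bounds the $L_q$ norm of each coordinate by $C\sqrt{q/n}$. By Jensen's inequality, $\mathbb EZ\le CW\sqrt{q/n}$.

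For $u\in\mathcal K$ and $g'\in\operatorname{conv}\mathcal H$, bilinearity shows that $\|u-g'\|_0^2$ and $\|u-g'\|^2$ differ by at most $4W^2\delta_2$. Using $|L(\cdot)|\le\|\cdot\|$, and comparing $(\hat u,\hat g)$ with $(u_0,g)$, we get
$$\begin{aligned}L(\hat g)&\ge\hat L(\hat u)-\|\hat u-\hat g\|_0-Z-2W\sqrt{\delta_2}\\&\ge\hat L(u_0)-\|u_0-g\|_0-Z-2W\sqrt{\delta_2}\\&\ge L(g)-2\|u_0-g\|-2Z-4W\sqrt{\delta_2}.\end{aligned}$$
The target error of a classifier $h$ is $(1-L(h))/2$, and $g$ is an average of classifiers with excess risk at most $\Delta_J$. Take expectations and apply (7.2) and Jensen's inequality:
$$\mathbb E\,\mathcal E_T(\hat h)\le\Delta_J+CW\big(\sqrt{q/n}+\upsilon^{1/(2q)}\big)\le\Delta_J+C'\sqrt{r\alpha^{-1/r}/n}.$$
The last step uses $q\le m$ and $\upsilon\le2n^{-m}$.

Minimizing over $r$ proves the first claim of (a). The second follows because target-only empirical risk minimization has excess risk at most $C\sqrt{d/n}$, by (F1). ∎

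#### Lower bound

For a distribution $\pi$ on $\{-1,1\}^k$, write $\hat\pi(S)=\mathbb E_\pi\prod_{i\in S}z_i$.

**Lemma 1** *Let $k\ge1$ and $r\ge0$ be integers, and let $0<\beta\le1/2$. If $r\ge1$, assume that $k\le\kappa(2r,\beta)/50$. Then some distribution $\pi$ on $\{-1,1\}^k$ satisfies*

- *$\pi(\mathbf 1)\ge\beta$;*
- *$\hat\pi(S)=0$ for $1\le|S|\le2r+1$;*
- *$|\hat\pi(S)|\le4e^{3r}\beta$ for all $S\ne\emptyset$.*

*Proof.* If $r=0$, put mass $\beta$ on each of $\pm\mathbf 1$ and spread the rest uniformly.

If $k\le2r$, let $s=\lceil k/2\rceil$. Then $s\le k\le s\beta^{-1/s}/50$, so $\beta\le50^{-s}\le2^{-k}$. The uniform distribution works.

Now let $k>2r\ge2$, and let $U$ be uniform on $\{-1,1\}^{2k}$. There are at most $(ek/r)^{2r}$ monomials of degree at most $2r$ on this cube. By Cauchy–Schwarz and (F4), every polynomial $F$ of degree at most $2r$ satisfies
$$|F(\mathbf 1)|\le\Gamma\|F\|_{L_1(U)},\qquad \Gamma=(e^3k/r)^r .$$
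By the Hahn–Banach theorem, there is a function $\psi$ with $|\psi|\le\Gamma$ whose Fourier coefficients satisfy $\hat\psi(S)=1$ for all $|S|\le2r$. After averaging over permutations of the coordinates, we may assume that $\hat\psi(S)$ depends only on $|S|$.

The assumption on $k$ gives $2\beta\Gamma\le2(e^3/50)^r\le1$. Hence
$$\pi_0=2\beta\delta_{\mathbf 1}+(1-2\beta\psi)U$$
is a probability measure, and $\hat\pi_0(S)=2\beta(1-\hat\psi(S))$ for $S\ne\emptyset$. This vanishes when $|S|\le2r$. For $2r\le|S|\le k$, Parseval's identity gives
$$\hat\psi(S)^2\le\Gamma^2\Big/\binom{2k}{|S|}\le\Gamma^2(r/k)^{2r}=e^{6r}.$$
To obtain $\pi$, keep the first $k$ coordinates and multiply them all by one uniform random sign. This sets the odd coefficients to zero, preserves the even ones, and leaves mass at least $\beta$ at $\mathbf 1$. ∎

**The hard instances.** Fix $1\le k\le d-1$ and $t,\theta\in(0,1]$. Take shattered points $x_0,\dots,x_k$, and set $\mu(x_0)=1-t$ and $\mu(x_i)=t/k$ for $i\ge1$.

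For $\sigma\in\{-1,1\}^k$, choose $h_\sigma\in\mathcal H$ with $h_\sigma(x_0)=1$ and $h_\sigma(x_i)=\sigma_i$. The target $\mathbb Q_\sigma$ labels $x_0$ by $1$ and has $\mathbb E[y\mid x_i]=\theta\sigma_i$ for $i\ge1$. We draw $\sigma$ uniformly, and then draw the sources independently given $\sigma$.

**Lemma 2** *Suppose that the resulting tasks belong to a given family with probability at least $7/8$, and that $I(\sigma;\mathrm{data})\le k/10$. Then the minimax risk over that family is at least $\theta t/8$.*

*Proof.* Let $\xi$ be the fraction of $i\in\{1,\dots,k\}$ with $\hat h(x_i)\ne\sigma_i$. Then $\mathcal E_T(\hat h)\ge\theta t\xi$. Let $H_b$ be the binary entropy. Fano's inequality for each coordinate and concavity give $I(\sigma;\mathrm{data})\ge k(\log2-H_b(\mathbb E\xi))$. Since $\log2-H_b(1/4)>0.13$, we have $\mathbb E\xi\ge1/4$. Tasks outside the family contribute at most $1/8$ to this expectation. ∎

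By conditional independence, the mutual information is at most the sum of the contributions of the sources and of the target samples. We bound each contribution by a $\chi^2$-divergence from a law that does not depend on $\sigma$. Comparison with uniform labels on $x_1,\dots,x_k$ shows that a target sample contributes at most $t\theta^2$.

Call a source a *$\pi$-source* if it has feature distribution $\mu$ and is labeled without noise by $h_{\sigma z}$. Here $z\sim\pi$, and $\sigma z$ is the coordinatewise product. Its transfer distance is at most $\theta t$, and is zero when $z=\mathbf 1$.

Let $O\subseteq\{1,\dots,k\}$ be the set of indices seen in its sample. Given the features, its labels on $O$ have $\chi^2$-divergence $\sum_{\emptyset\ne S\subseteq O}\hat\pi(S)^2$ from uniform. Also $\mathbb E\binom{|O|}s\le\binom mst^s$. So, for $\pi$ from Lemma 1, one source contributes at most
$$16e^{6r}\beta^2\sum_{s\ge2r+2}\binom mst^s .\tag{7.3}$$
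This is zero if $r=R$. It is at most $16e^{6r}\beta^2(mt)^{2r+2}$ if $mt\le1$.

If $\beta N\ge\max\{2J,32\}$, Chebyshev's inequality shows that at least $J$ sources have $z=\mathbf 1$ with probability at least $7/8$. On this event the tasks have the required profile, provided that $\theta t\le\Delta_{J+1}$.

**Proof of Theorem 1(b).** Write $\epsilon=\epsilon_{\rm I}$, and let $J$ be the number of indices $j$ with $\Delta_j<\epsilon/2$. Choose
$$k=\lfloor n\epsilon^2/6400\rfloor,\qquad t=1,\qquad\theta=\sqrt{k/(10n)} .$$
Since $6400\le n\epsilon^2\le d$, we have $1\le k\le d-1$ and $\epsilon/360\le\theta\le\epsilon/2$. The target samples contribute at most $k/10$.

If $J=0$, use $\pi$-sources with $\pi$ uniform. They have the required profile and carry no information.

If $J\ge1$, put $\alpha=J/N$. The definition of $\epsilon$ gives
$$1/\alpha\ge\kappa(m,\alpha)\ge n\epsilon^2/4\ge1600 .$$
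Take $\beta=32\alpha\le1/2$. Then $\kappa(m,\beta)\ge\kappa(m,\alpha)/32\ge50k$, so Lemma 1 applies with $r=R$. The resulting $\pi$-sources carry no information by (7.3), and they have the required profile with probability at least $7/8$.

In both cases, Lemma 2 gives $\mathcal R_{\rm I}\ge\theta/8\ge\epsilon/3000$. ∎

### 7.2 Proof of Theorem 2

#### Lower bound

Write $\epsilon=\epsilon_{\rm II}$. Let $J$ be the number of indices $j$ with $\Delta_j<\epsilon/3$, so that $J\le N/4$. Use the hard instances with $\theta=1$ and $t=\epsilon/12000$. All distances are at most $t\le\Delta_{J+1}$, so the profile holds whenever $J$ sources have distance zero. We check the conditions of Lemma 2 in three cases.

*Case 1: $Jm\epsilon\le48d$.* Take $k=d-1$. Let $J$ sources equal the target, and label the others by a fixed $h_\sigma$ that does not depend on the target. Since $n\epsilon\le d$, the information is at most $(Jm+n)t\le49d/12000\le k/10$.

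*Case 2: $n\epsilon\le300$.* Take $k=1$. Label $J$ sources by $h_{+1}$ and the others by $h_{-1}$, whatever $\sigma$ is. At least $J$ sources have distance zero, and the information is at most $nt\le1/10$.

*Case 3: neither condition holds.* Then $J\ge1$. Put $\alpha=J/N$. The definition of $\epsilon$ forces $\Lambda(\alpha)\ge\epsilon/3$, so some $r\le R$ satisfies
$$d_r\ge n\epsilon/3>100,\qquad m\epsilon\le3\tau_r\le3 .$$
In particular, $J>48d/(m\epsilon)\ge32$.

Take $\beta=2\alpha$ and $k=\lfloor d_r/100\rfloor\ge d_r/200$. For $r\ge1$ we have $\kappa(2r,\beta)\ge\beta^{-1/r}\ge d_r/2\ge50k$. So Lemma 1 applies, and the $\pi$-sources have the required profile with probability at least $7/8$.

The target contributes at most $nt\le d_r/4000\le k/20$. The sources contribute nothing if $r=R$. If $r<R$, then $mt\le\tau_r/4000$, and (7.3) bounds their total contribution by
$$64e^{6r}\alpha^2N(\tau_r/4000)^{2r+2}\le64e^{6r}4000^{-2r-2}d_r\le k/20 .$$

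In every case, Lemma 2 gives $\mathcal R_{\rm II}\ge t/8$. ∎

#### Upper bound

In this part, constants may depend on $\gamma$. Let $\operatorname{dist}(h,h')=\mu[h\ne h']$ and $B=12/\gamma^2$.

Now let $f_j$ be the regression function of source $j$ multiplied by its feature density with respect to $\mu$. Thus $\mathbb E_{\mathbb P_j}[yv(x)]=\langle v,f_j\rangle$, $|f_j|\le1/\gamma$ and $h_jf_j\ge\gamma^2$. For an index set $I$, write
$$f_I=\frac1{|I|}\sum_{j\in I}f_j,\qquad\|v\|_{I,q}=\big|(\langle v,f_j\rangle)_{j\in I}\big|_q .$$

The following packing bound does not involve $d$. Its proof adapts the sampling argument of Dudley (1978).

**Lemma 3** *Let $q\ge2$ and $t,\zeta\in(0,1]$. Let $V$ be a finite set of classifiers within distance $Bt$ of a classifier $h_0$. If $\|h-h'\|_{I,q}>\zeta t$ for all distinct $h,h'\in V$, then $\log|V|\le Cq\zeta^{-2}\log(e/t)$.*

*Proof.* Draw $u=\lceil C'q/(\zeta^2t)\rceil$ points from $\mu$. For $h\in V$, let $\xi_j(h)$ be the empirical mean of $(h-h_0)f_j$ minus its expectation. The summands are bounded by $2/\gamma$ and have second moment at most $Ct$. For large $C'$, Bernstein's inequality gives
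$$(\mathbb E|\xi_j(h)|^q)^{1/q}\le C\big(\sqrt{qt/u}+q/u\big)\le\zeta t/8 .$$
By Jensen's and Markov's inequalities, with probability at least $1/2$ both of the following hold: $|\xi(h)|_q\le\zeta t/2$, and $h$ differs from $h_0$ on at most $4But$ sample points.

Fix a sample for which at least half of $V$ has both properties. Two such classifiers cannot agree on the sample, because then $\|h-h'\|_{I,q}\le\zeta t$. Hence
$$|V|/2\le\sum_{i\le4But}\binom ui\le\exp\big(Cut\log(e/t)\big).\qquad∎$$

**Step 0: Parameters.** Let $\ell=\log(dNmn)>2$. Fact (F3) handles the term $d/n$ in $\epsilon_{\rm II}$. So fix $J\le N/4$, and put
$$\alpha=J/N,\qquad\epsilon_0=\Delta_J+\frac d{Jm}+\frac1n+\Lambda(\alpha),\qquad\epsilon_1=C_1\ell^6\epsilon_0 .$$
It suffices to attain risk $C\epsilon_1$, and we may assume $\epsilon_1<1$. We will choose a small constant $c_0$, and then a large constant $C_1\ge1/c_0$. No other constant depends on these two.

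*Small sources: $m\epsilon_0\le c_0\ell^{-5}$.* Here $\Lambda(\alpha)<1/m$, which forces $d_R\le n\epsilon_0$. Let $r$ be the least index with $d_r\le en\epsilon_0$. Since $n\epsilon_0\ge1$, we have $r\le\lceil\log(1/\alpha)\rceil\le2\ell$. If $r=0$, (F3) finishes the proof, so assume $r\ge1$. For $1\le s\le r$ we have $d_{s-1}/n>\Lambda(\alpha)$, and hence $\tau_{s-1}\le m\epsilon_0<1$. Therefore
$$\sqrt{d_{s-1}/N}\le\alpha(m\epsilon_0)^s .\tag{7.4}$$
In this case, call each source a *unit*.

*Large sources: $m\epsilon_0>c_0\ell^{-5}$.* Put $r=1$ and $b=\lceil C_2\ell/\epsilon_1\rceil$, with $C_2$ fixed in Step 3. For $C_1\ge4C_2/c_0$ we have $b\le m$. Split each source into $\lfloor m/b\rfloor$ *units* of $b$ samples.

From now on, $j$ indexes units. Let $G$ be the set of units that come from the $J$ closest sources. In both cases, $G$ is an $\alpha$ fraction of the units, and the units hold at least $Nm/2$ samples. The inequality $Jm\epsilon_0\ge d$ gives
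$$|G|\ge d\ell^5/c_0 .\tag{7.5}$$

By the target margin, $\operatorname{dist}(h_j,h^*)\le\Delta_J/\gamma$ for $j\in G$. We have $h^*f_j\ge\gamma^2$ where $h_j=h^*$, and $h^*f_j\ge-1/\gamma$ elsewhere. So, for every classifier $h$,
$$2\gamma^2\operatorname{dist}(h,h^*)-4\Delta_J/\gamma^2\ \le\ \langle h^*-h,f_G\rangle\ \le\ 2\operatorname{dist}(h,h^*)/\gamma .\tag{7.6}$$

**Step 1: Splitting the units.** The *scales* are the numbers $t=1,\frac12,\frac14,\dots$ that are at least $\epsilon_1$. There are at most $2\ell$ of them. Assign each unit independently and uniformly to one of $T\le C\ell^2$ groups: two preliminary groups, and $r$ groups for each scale. Below, "with high probability" means with failure probability at most $Ce^{-2\ell}$.

By (7.5) and Chernoff's bound, with high probability a given group $I$ has both $|I|$ and $|G\cap I|$ within a factor two of their expectations. In particular, $|G\cap I|\ge\alpha|I|/4$.

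Given its size, $G\cap I$ is a uniform subset of $G$. Hoeffding's inequality for sampling without replacement bounds the $\ell$-th absolute moment of $f_{G\cap I}(x)-f_G(x)$ by $(C\ell/|G\cap I|)^{\ell/2}$, for each $x$. Integrate over $x$ and apply Markov's inequality. With high probability,
$$\|f_{G\cap I}-f_G\|_{L_\ell(\mu)}\le C\sqrt{c_0}/\ell .$$
Put $\lambda=\gamma^2/(4r)$. Every scale satisfies $t\ge1/n$, and hence $t^{-1/\ell}\le e$. For small $c_0$, Hölder's inequality now gives
$$|\langle h-h',f_{G\cap I}-f_G\rangle|\le\lambda t\quad\text{whenever }\operatorname{dist}(h,h')\le2Bt .\tag{7.7}$$
Condition on an assignment for which all groups have these properties. The data of different groups are independent.

**Step 2: A finite class and its distances.** Each preliminary group contains at least $Nm/(4T)$ feature points. Let $\mathcal H_0$ contain one hypothesis for each labeling of the first group's points by $\mathcal H$. Then $\log|\mathcal H_0|\le d\ell$.

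Each feature distribution is a mixture that gives weight $\gamma$ to $\mu$. So, with high probability, at least a $\gamma/2$ fraction of these points are independent draws from $\mu$. By (F2), with high probability some $h^\circ\in\mathcal H_0$ satisfies
$$\operatorname{dist}(h^\circ,h^*)\le\epsilon_2:=Cd\ell T/(Nm)\le C\epsilon_1/C_1 .$$
Let $\widehat{\operatorname{dist}}$ be the empirical disagreement on the second group. By Bernstein's inequality and a union bound, with high probability all pairs in $\mathcal H_0$ satisfy
$$\tfrac\gamma2\operatorname{dist}-\epsilon_2\ \le\ \widehat{\operatorname{dist}}\ \le\ \tfrac2\gamma\operatorname{dist}+\epsilon_2 .\tag{7.8}$$

**Step 3: Thinning a ball.** Fix a scale $t$ and a set $V_0\subseteq\mathcal H_0$ within distance $Bt$ of some classifier. In round $s=1,\dots,r$, a fresh group $I$ defines a symmetric relation $\sim$ on $V_{s-1}$. Let $V_s$ be a maximal subset of $V_{s-1}$ with no two distinct related members.

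We will construct $\sim$ so that, with high probability, all $h,h'\in V_{s-1}$ satisfy
$$\|h-h'\|_{I,q}\le\zeta t\ \Longrightarrow\ h\sim h'\ \Longrightarrow\ |\langle h-h',f_{G\cap I}\rangle|\le\lambda t,\tag{7.9}$$
for the values of $q$ and $\zeta$ given below. The first implication lets Lemma 3 bound $|V_s|$. If $V_s$ exceeds that bound, the learner truncates it, so the bound always holds. The second implication, maximality and (7.7) give
$$\max_{h\in V_s}\langle h,f_G\rangle\ge\max_{h\in V_{s-1}}\langle h,f_G\rangle-2\lambda t .\tag{7.10}$$

For $v=h-h'$, note that $|\langle v,f_j\rangle|\le Ct$ and $\mathbb E_{\mathbb P_j}v^2\le Ct$.

*The relation for small sources.* Take $q=2s\le m$ and $\zeta=\frac\lambda2(\alpha/4)^{1/q}$. Lemma 3 and $V_s\subseteq\mathcal H_0$ give the size bound $\log|V_s|\le C\ell^4d_s$. This also holds for $s=0$.

From each unit $j\in I$, take $q$ disjoint blocks of $\lfloor m/q\rfloor$ samples. Let $Y_j$ be the product of the $q$ block averages of $yv(x)$. Then $\mathbb EY_j=\langle v,f_j\rangle^q$. Each block average has second moment at most
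$$Ct^2\Big(1+\frac q{mt}\Big)\le\frac{Cc_0t^2}{\ell^5m\epsilon_0}=:\nu ,$$
where we used the case assumption, $q\le4\ell$, $t\ge\epsilon_1$ and $C_1\ge1/c_0$. Thus $\mathbb EY_j^2\le\nu^{2s}$.

Choose $a=C\ell^4d_{s-1}$ with $a\ge2\log|V_{s-1}|+2\ell$. Let $\hat Y$ be the average of the $Y_j$ after clipping them at $\pm\nu^s\sqrt{|I|/a}$. Clipping changes each mean by at most $\nu^s\sqrt{a/|I|}$. By Bernstein's inequality and a union bound, with high probability every pair satisfies
$$\big|\hat Y-\|v\|_{I,q}^q\big|\le C\nu^s\sqrt{a/|I|}\le C\nu^s\ell^3\sqrt{d_{s-1}/N}\le\alpha\Big(\frac{Cc_0t^2}{\ell^2}\Big)^s\le(\zeta t)^q .$$
The third inequality uses (7.4). The last holds for small $c_0$, because $\lambda\ge\gamma^2/(8\ell)$.

Declare $h\sim h'$ when $\hat Y\le2(\zeta t)^q$. The first implication in (7.9) follows at once. For the second, $h\sim h'$ gives $\|v\|_{I,q}\le2\zeta t$, so Hölder's inequality yields
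$$|\langle v,f_{G\cap I}\rangle|\le(4/\alpha)^{1/q}\,2\zeta t=\lambda t .$$

*The relation for large sources.* Here $\lambda$ is a constant. Let $p_0=c_1\alpha$ for a small constant $c_1$. Take $q=\log(1/p_0)\ge2$ and $\zeta=\lambda/(8e)$. Lemma 3 gives the size bound $\log|V_1|\le C\ell^2$.

Let $Y_j$ be the average of $yv(x)$ over unit $j$. Call the unit *inaccurate* for $v$ if $|Y_j-\langle v,f_j\rangle|>\lambda t/8$. By Bernstein's inequality, this has probability at most $2e^{-cbt}$, which is at most $p_0/4$ for large $C_2$. By Chernoff's bound, (7.5) and a union bound, with high probability at most $p_0|I|$ units are inaccurate for each pair.

Declare $h\sim h'$ when at most $2p_0|I|$ units have $|Y_j|>\lambda t/4$.

If $\|v\|_{I,q}\le\zeta t$, Markov's inequality shows that at most $p_0|I|$ units have $|\langle v,f_j\rangle|>\lambda t/8$. Hence $h\sim h'$.

If $h\sim h'$, at most $3p_0|I|\le12c_1|G\cap I|$ units have $|\langle v,f_j\rangle|>3\lambda t/8$. Hence $|\langle v,f_{G\cap I}\rangle|\le3\lambda t/8+Cc_1t\le\lambda t$ for small $c_1$. This proves (7.9).

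**Step 4: Descending through the scales.** Start with a list containing one member of $\mathcal H_0$. At scale $t$, replace each listed $h_0$ by the set $V_r$ that Step 3 produces from
$$V_0=\{h\in\mathcal H_0:\widehat{\operatorname{dist}}(h,h_0)\le5t/\gamma\}.$$

We claim that the list entering scale $t$ contains some $h_0$ with $\operatorname{dist}(h_0,h^*)\le t$. This is trivial for $t=1$. For the induction step, fix one such $h_0$. It depends only on earlier groups, so Step 3 applies to it. We need (7.9) only for this center.

For large $C_1$ we have $\epsilon_2\le t$. Then (7.8) shows that $h^\circ\in V_0$ and that $V_0$ lies within distance $Bt$ of $h_0$. By (7.10) and the upper bound in (7.6), some $h\in V_r$ satisfies
$$\langle h^*-h,f_G\rangle\le2\epsilon_2/\gamma+2r\lambda t=2\epsilon_2/\gamma+\gamma^2t/2 .$$
The lower bound in (7.6) gives $\operatorname{dist}(h,h^*)\le t/4+C(\epsilon_2+\Delta_J)$, which is at most $t/2$ for large $C_1$. This proves the claim.

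We have used $O(\ell^2)$ high-probability events. So, except with probability $C/n$, the final list $\mathcal L$ contains a hypothesis with excess risk at most $\epsilon_1$.

Multiplying the size bounds over all scales gives $\log|\mathcal L|\le C\ell^5d_r$ for small sources and $\log|\mathcal L|\le C\ell^3$ for large sources. Both are at most $C\ell^5n\epsilon_0$. The list does not depend on the target sample. By (F3), empirical risk minimization over $\mathcal L$ has expected excess risk at most $C\epsilon_1$. ∎

### 7.3 Proof of Proposition 1

Use the hard instances of Section 7.1 with $k=d-1$.

**(a)** Take $t=1$ and $\theta=\min\{1,\sqrt{k/(20n)}\}$. Define every source like $\mathbb Q_\sigma$, with $(20Nm)^{-1/2}$ in place of $\theta$. Its best hypothesis is $h_\sigma$, so its transfer distance is zero. The total information is at most $k/20+1/20\le k/10$, and Lemma 2 applies.

**(b)** Take $\theta=1$ and $t=\min\{1,k/(10n)\}$. We use a signed de Finetti representation, as in Janson et al. (2016).

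Let $z$ range over sequences of $m$ labeled points from $\{x_0,\dots,x_k\}$ that are consistent with some $h_\sigma$. For nonempty $S\subseteq\{1,\dots,m\}$, let $P_{z,S}$ be the empirical distribution of $(z_i)_{i\in S}$. It is a noise-free task labeled by a member of $\mathcal H$.

By inclusion–exclusion, the law of a uniformly permuted copy of $z$ is
$$\frac1{m!}\sum_S(-1)^{m-|S|}|S|^mP_{z,S}^{\otimes m}.$$
Averaging over $z\sim\mathbb Q_\sigma^{\otimes m}$ gives
$$\mathbb Q_\sigma^{\otimes m}=\sum_{z,S}a_\sigma(z,S)P_{z,S}^{\otimes m},\qquad a_\sigma(z,S)=(-1)^{m-|S|}\frac{|S|^m}{m!}\,\mathbb Q_\sigma^{\otimes m}(z).$$
Comparing total masses shows that $\sum_{z,S}a_\sigma(z,S)=1$.

Let $\bar a=\max_\sigma|a_\sigma|$ and $A=\sum_{z,S}\bar a(z,S)$. There are at most $2^m$ labelings of each feature sequence and $2^m$ sets $S$. So $A\le4^mm^m/m!\le(4e)^m$.

Let each source independently equal $\mathbb Q_\sigma$ with probability $1/A$, and $P_{z,S}$ with probability $(\bar a(z,S)-a_\sigma(z,S))/A$. These probabilities are nonnegative and sum to one. The sample of each source then has law
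$$\frac1A\sum_{z,S}\bar a(z,S)P_{z,S}^{\otimes m},$$
which does not depend on $\sigma$.

Since $N/A\ge32J$, at least $J$ sources equal the target with probability at least $7/8$. The total information is at most $nt\le k/10$, and Lemma 2 completes the proof. ∎
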